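# Overfitting entangled data: passes, ebits and the learner's measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the learning framework of Caro, Gur, Rouzé, Stilck França and Subramanian, a training example may be entangled with the system on which the loss is evaluated. We ask whether the way a learner measures its data affects how much it can overfit. Without entanglement, a single Rademacher bound covers all learners. With entanglement, the measurement is decisive.

Consider loss classes whose sequential Rademacher complexity decays as $\sqrt{V/m}$, data with $E$ ebits of entanglement of formation per example, and learners that measure one example at a time and each example at most $K$ times. We prove that the worst-case generalization error on $m$ examples is
$$\Theta\Big(\min\Big\{1,\sqrt{V\,(1+\min\{K,E\})/m}\Big\}\Big).$$
Thus every pass over the data has a statistical price, until the entanglement is used up. For measurements with tensor-product effects, the dependence on $E$ jumps from linear to exponential. More generally, non-adaptive, one-pass, multi-pass, separable and collective learners form a hierarchy with unbounded gaps between all consecutive levels.

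## 1 Introduction

Uniform convergence bounds make no reference to the algorithm. Once the Rademacher complexity of a loss class is small, a learner may read its data in any order and as often as it likes, and it still cannot overfit. Such bounds are also available for quantum data [CHY16, BPJS23], in settings where the systems used to evaluate the loss are not entangled with those used for training.

Caro et al. [CGR+24] introduced a framework in which they may be. Each example is a bipartite state. The learner measures the training halves, and its empirical risk is evaluated on the test halves. A measurement then steers the test systems, and their generalization bound pays for this with a Holevo information term. They leave open how to control that term through the entanglement in the data or the kind of measurement used [CGR+24, Section 5.1]. Later work uses Rényi divergences, $f$-divergences and maximal leakage [WDH25, NGB26], and treats private learners [DWH26]. These bounds are useful when the output depends weakly on the data. They do not identify the loss classes that are safe against a learner trying to fit as well as it can.

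We ask the following question.

> *If test and training data are entangled, does the amount by which a loss class can be overfit depend on how the learner measures? In particular, can going over the data several times hurt?*

Both answers are yes. For learners that measure one example at a time, we determine the worst-case error up to a universal constant.

### 1.1 Main results

#### 1.1.1 Learners and loss classes

We consider $m$ independent examples, a classical hypothesis $w$, and a class $\mathcal L=\{L_w\}$ of loss observables of norm at most one. We compare the following classes of learners:
$$\mathsf{NA}\subset\mathsf{LOCC}_1\subset\mathsf{LOCC}_2\subset\dots\subset\mathsf{LOCC}\subset\mathsf{SEP}\subset\mathsf{ALL}.$$

- An $\mathsf{NA}$ learner measures each example separately, with measurements chosen in advance.
- An $\mathsf{LOCC}_K$ learner measures one example at a time, adaptively, and each at most $K$ times. This includes training for $K$ passes with classical memory between examples. $\mathsf{LOCC}$ allows any finite $K$.
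- A $\mathsf{SEP}$ learner uses separable POVM effects. This includes the factorizing learners of [CGR+24, Section 4.2].
- An $\mathsf{ALL}$ learner uses an arbitrary POVM.

Three constants $V_{\rm iid}\le V_{\rm seq}\le V_{\rm Hil}$ describe the size of $\mathcal L$. The first is the smallest $V$ for which the Rademacher complexity is at most $\sqrt{V/t}$ at every sample size $t$. The second is the same for sequential Rademacher complexity, which governs online learning [RST15]. The third is the squared norm bound needed to write the losses as a linear model in a Hilbert space.

#### 1.1.2 Generalization error bounds

**Theorem 1** (The price of passes and ebits. Informally stated; see Theorems 4.3 and 4.5). *If the examples have entanglement of formation at most $E$, every $\mathsf{LOCC}_K$ learner satisfies*
$$|\mathrm{gen}|\le 8\sqrt{\frac{V_{\rm seq}\,(1+\min\{K,E\})}{m}}.$$
*For all $V_{\rm seq}\ge1$, $K$, $E$ and $m$, this is optimal up to a universal constant whenever the right-hand side is at most one.*

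The bound does not depend on any dimension, and it allows arbitrarily many arbitrarily weak measurements. Its hypotheses cannot be relaxed in the obvious ways: it fails by an exponential factor if $V_{\rm seq}$ is replaced by $V_{\rm iid}$, or if $\mathsf{LOCC}$ is replaced by $\mathsf{SEP}$.

**Theorem 2** (A hierarchy of learners. Informally stated; see Theorem 4.8). *Take two consecutive classes among $\mathsf{NA}$, $\mathsf{LOCC}_1$, $\mathsf{LOCC}$, $\mathsf{SEP}$, $\mathsf{ALL}$, and any $M$. There is a loss class on which all learners of the weaker kind have error $O(1/\sqrt m)$, whatever the data, while a learner of the stronger kind has error $\Omega(1)$ for all $m\le M$.*

The table gives the worst-case number of examples needed to guarantee a small constant error, for $E\ge1$.

| Assumption | $\mathsf{NA}$ | $\mathsf{LOCC}_K$ | $\mathsf{SEP}$ | $\mathsf{ALL}$ |
|---|---|---|---|---|
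| $V_{\rm iid}=O(1)$ | $O(1)$ | $2^{\Omega(E)}$ | $2^{\Omega(E)}$ | $2^{\Omega(E)}$ |
| $V_{\rm seq}=O(1)$ | $O(1)$ | $\Theta(\min\{K,E\})$ | $2^{\Omega(E)}$ | $2^{\Omega(E)}$ |
| $V_{\rm Hil}=O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ | $2^{\Omega(E)}$ |

For unentangled data, all twelve entries are $O(1)$.

#### 1.1.3 Applications

Section 5 revisits three tasks from [CGR+24], now with entangled data. For state classification, separable learners obey a bound that does not depend on the entanglement. For learning state-preparation channels with two unknown output states, we obtain a dimension-free bound in terms of the number of passes. For PAC learning of states, entanglement is harmless for all learners.

### 1.2 Discussion and outlook

**Earlier work.** Measurement classes are usually compared by what they can distinguish or learn. Separable measurements can outperform LOCC [BDF+99], extra LOCC rounds add power [CLM+14], and some of the associated distinguishability norms differ by unbounded factors [AL15]. Collective measurements can reduce the sample complexity of learning [CCHL21], including for classes of measurements [DM26]. We study the opposite effect, in which a stronger measurement invalidates a generalization guarantee.

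The closest precursor we know is the unbounded violation of steering inequalities by anticommuting observables [MRY+15]. That result concerns one entangled pair and an externally chosen measurement setting. Classically, stability bounds also deteriorate with the number of passes [HRS16], but the error can never exceed the uniform convergence bound.

**Scope.** Our results concern expected error and classical hypotheses. The loss classes in the lower bounds are constructed probabilistically, and we have not optimized the exponents in $2^{\Omega(E)}$.

**Open Problem 1.** Determine the worst-case error of learners that carry $q$ qubits of memory between examples.

**Open Problem 2.** Can entanglement of formation in Theorem 1 be replaced by a smaller measure, such as entanglement cost?

## 2 Technical overview

### 2.1 Classical → quantum: why the measurement matters

A separable source has a hidden classical sample, which exists whatever the learner does. Uniform convergence on that sample controls every learner. An entangled source has no such sample, because the conditional test states $\sigma_1,\dots,\sigma_m$ depend on the measurement.

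Their joint law depends on the class of the learner. For non-adaptive learners they are independent given the classical data. For one-pass learners their fluctuations form martingale differences. With several passes, each $\sigma_i$ is the endpoint of its own martingale, and these $m$ martingales are interleaved. For separable learners they remain uncorrelated. Each structure supports a different law of large numbers.

### 2.2 Proof overview

For the upper bound, we view $\sum_i\sigma_i$ as a single martingale. Its quadratic variation in trace norm is at most a constant per measurement. By Pinsker's inequality, it is also bounded by the entropy that the test systems can lose. A random-walk embedding turns sequential Rademacher complexity into a bound in terms of this quadratic variation.

For the lower bound, a hypothesis is a path in a binary tree whose nodes carry strongly incompatible observables. The learner walks down the tree, and each pass consumes one ebit per example. The main difficulty is to keep $V_{\rm seq}$ small. A state can detect a decision deep in the tree only by committing to the path that leads there. A charging argument based on this fact shows that the class is uniformly close to a linear model of constant norm.

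For separable learners, we construct quantum fingerprints whose tensor products form an exact POVM. Measuring it steers all selected test systems into fingerprints of the *same* string. LOCC learners cannot coordinate the examples in this way.

## 3 Preliminaries and Notation

Hilbert spaces are finite-dimensional. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt (or Euclidean) norms. The symbols $c,C,c_0,C_0,\dots$ denote positive universal constants.

Entropy $H$ and relative entropy $D$ are in nats. The entanglement of formation $E_F$ is the least average entanglement entropy over pure-state decompositions, measured in ebits.

For states $\sigma,\sigma'$ and $0\le Q\le\mathbb 1$, Pinsker's inequality and the Hellinger bound on relative entropy give
$$\|\sigma-\sigma'\|_1^2\le2D(\sigma\|\sigma'),\qquad \big(\sqrt{\operatorname{Tr}Q\sigma}-\sqrt{\operatorname{Tr}Q\sigma'}\big)^2\le D(\sigma\|\sigma').\tag{3.1}$$
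If $\sigma$ is random with mean $\sigma'$, then
$$\mathbb E\,D(\sigma\|\sigma')=H(\sigma')-\mathbb E\,H(\sigma).\tag{3.2}$$

Let $\Phi_d$ be the standard maximally entangled state on $\mathbb C^d\otimes\mathbb C^d$. Observing the effect $F^{\mathsf T}$ on its second half leaves the first in the unnormalized state $F/d$.

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. A sequence $(x_\tau)$ is *predictable* if $x_\tau$ depends only on $\varepsilon_1,\dots,\varepsilon_{\tau-1}$ and on auxiliary randomness independent of all the signs. For predictable vectors, orthogonality and Azuma's inequality give
$$\mathbb E\Big\|\sum_{\tau\le t}\varepsilon_\tau x_\tau\Big\|_2\le\Big(\sum_{\tau\le t}\mathbb E\|x_\tau\|_2^2\Big)^{1/2},\qquad
\mathbb E\Big\|\sum_{\tau\le t}\varepsilon_\tau x_\tau\Big\|_\infty\le b\sqrt{2t\ln(2N)},\tag{3.3}$$
where the second bound assumes $x_\tau\in[-b,b]^N$.

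For $n\sim\mathrm{Bin}(m,p)$ and a convex decreasing function $f$, size-biasing and Jensen's inequality give
$$\mathbb E[nf(n)]\ge mp\,f(1+mp),\tag{3.4}$$
where $nf(n)$ is read as zero at $n=0$.

**Definition 3.1** (Complexities of a loss class). For Hermitian $X$, put $\|X\|_{\mathcal L}=\sup_w|\operatorname{Tr}L_wX|$. Define
$$\mathfrak R_t^{\rm seq}=\frac1t\sup\mathbb E\Big\|\sum_{\tau\le t}\varepsilon_\tau X_\tau\Big\|_{\mathcal L},$$
with the supremum over predictable Hermitian $X_\tau$ satisfying $\|X_\tau\|_1\le1$. Define $\mathfrak R_t$ in the same way with deterministic $X_\tau$, and set
$$V_{\rm iid}=\sup_t t\,\mathfrak R_t^2,\qquad V_{\rm seq}=\sup_t t\,(\mathfrak R^{\rm seq}_t)^2.$$
Finally, $V_{\rm Hil}$ is the infimum of $\gamma^2$ over real-linear maps $\Lambda$ into a Euclidean space such that $\|X\|_{\mathcal L}\le\|\Lambda X\|_2\le\gamma\|X\|_1$ for all $X$.

By convexity, each $X_\tau$ may be taken to be plus or minus a state. These are therefore the usual complexities of the functions $\sigma\mapsto\operatorname{Tr}L_w\sigma$. If all $L_w$ are block diagonal, each $X_\tau$ may also be taken to lie in one block. By (3.3), $V_{\rm iid}\le V_{\rm seq}\le V_{\rm Hil}$.

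## 4 Framework and main result

### 4.1 Framework

The following is the setting of [CGR+24] for independent examples, local losses and a classical hypothesis.

**Definition 4.1** (Sources, learners and generalization error). A *source* consists of a distribution on a finite set $\mathsf Z$ and states $\rho(z)$ on $A\otimes B$. Here $A$ is the test system and $B$ is the training system. Its entanglement is $E=\mathbb E\,E_F(\rho(Z))$, and its mean test state is $\bar\rho=\mathbb E\,\rho_A(Z)$.

A *loss class* is a family of Hermitian operators $L_w$ on $A$ with $\|L_w\|\le1$.

A *learner* receives i.i.d. labels $S=(Z_1,\dots,Z_m)$ and the training systems of $\bigotimes_i\rho(Z_i)$. It measures a POVM $\{F_S(w)\}_w$ with finitely many outcomes and outputs the result $W$. Let $\omega_i$ be the state of the $i$th test system given $(S,W)$. The generalization error is
$$\mathrm{gen}=\mathbb E\Big[\operatorname{Tr}L_W\bar\rho-\frac1m\sum_{i=1}^m\operatorname{Tr}L_W\omega_i\Big].$$

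Losses that depend on $z$ are covered by storing a copy of $z$ in $A$. Replacing $L_w$ by $(\mathbb 1+L_w)/2$ makes the losses nonnegative and halves the error.

**Definition 4.2** (Measurement classes). Every choice below may depend on $S$.

An $\mathsf{LOCC}_K$ learner applies a sequence of finite-outcome instruments, each to one training system and at most $K$ to any system. The next system and instrument may depend on earlier outcomes, and $W$ is a function of the record. We put $\mathsf{LOCC}=\bigcup_K\mathsf{LOCC}_K$.

An $\mathsf{NA}$ learner is an $\mathsf{LOCC}_1$ learner whose measurements do not depend on earlier outcomes. A $\mathsf{SEP}$ learner has effects that are sums of $m$-fold tensor products of positive operators.

The upper bounds below extend to randomized learners by conditioning on the random seed.

### 4.2 Upper bounds

For an LOCC learner, let $\chi$ be the Holevo information between its full measurement record and the test systems, conditioned on $S$. This is the Holevo term of [CGR+24] for the learner that outputs its record.

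**Theorem 4.3.** *For every loss class and source, the following hold.*

*(a) If every $\rho(z)$ is separable, all learners satisfy $|\mathrm{gen}|\le2\mathfrak R_m$. On any source, $\mathsf{NA}$ learners satisfy $|\mathrm{gen}|\le4\mathfrak R_m$.*

*(b) Every $\mathsf{LOCC}_K$ learner satisfies $|\mathrm{gen}|\le2(K+1)\mathfrak R^{\rm seq}_{(K+1)m}$ and*
$$|\mathrm{gen}|\le8\sqrt{\frac{V_{\rm seq}}m\Big(1+\min\Big\{K,E,\frac\chi m\Big\}\Big)}.$$

*(c) Every $\mathsf{SEP}$ learner satisfies $|\mathrm{gen}|\le\sqrt{V_{\rm Hil}/m}$.*

Part (b) uses the tangent-sequence symmetrization of [RST15]. Entropy accounting along an LOCC protocol is familiar from bounds on locally accessible information [BHSS03].

*Proof.* Condition on any classical record that determines $S$ and $W$, and let $\sigma_i$ be the resulting test marginals. Then
$$|\mathrm{gen}|\le\frac1m\,\mathbb E\Big\|\sum_i(\sigma_i-\bar\rho)\Big\|_{\mathcal L}.\tag{4.1}$$

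(a) For a separable source, add to the record the index of a product state in a decomposition of each $\rho(Z_i)$. The $\sigma_i$ are then i.i.d. with mean $\bar\rho$, and symmetrization gives $2\mathfrak R_m$.

For an $\mathsf{NA}$ learner, the $\sigma_i$ are independent given $S$, with means $\rho_A(Z_i)$. Symmetrize the sums $\sum_i(\sigma_i-\rho_A(Z_i))$ and $\sum_i(\rho_A(Z_i)-\bar\rho)$ separately.

(b) Regard the reading of $Z_1,\dots,Z_m$ as the first $m$ steps. Pad the protocol with idle steps to length $(K+1)m$. Given the record at any time, the state is a product over examples. A step on example $i$ therefore changes only $\sigma_i$, and it preserves its conditional mean. Hence
$$\sum_i(\sigma_i-\bar\rho)=\sum_\tau\Delta_\tau,$$
where each martingale difference $\Delta_\tau$ is a difference of two states.

Simulate step $\tau$ as follows. Draw two independent outcomes, leading to test states $\sigma^{(\tau)}$ and $\sigma'^{(\tau)}$, and let $\varepsilon_\tau$ select the one that actually occurs. Given the complete actual record, each discarded increment has mean zero. Jensen's inequality and (4.1) yield
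$$m\,|\mathrm{gen}|\le\mathbb E\Big\|\sum_\tau\varepsilon_\tau\big(\sigma^{(\tau)}-\sigma'^{(\tau)}\big)\Big\|_{\mathcal L},\tag{4.2}$$
and the pairs of states are predictable. Their differences have trace norm at most $2$, which proves the first bound.

Moreover, $\mathbb E\|\sigma^{(\tau)}-\sigma'^{(\tau)}\|_1^2\le4\,\mathbb E\|\Delta_\tau\|_1^2$. Lemma A.1 thus gives
$$m\,|\mathrm{gen}|\le4\sqrt{V_{\rm seq}\,\Sigma},\qquad \Sigma=\sum_\tau\mathbb E\|\Delta_\tau\|_1^2.$$
The reading steps contribute at most $4m$ to $\Sigma$. The measurement steps contribute at most $4Km$. By (3.1) and (3.2), they also contribute at most twice the expected total entropy loss of the test systems, which is $2\chi$.

For the bound in terms of $E$, fix an optimal pure-state decomposition of each $\rho(z)$. Let the $i$th reading step also reveal which pure state occurred. The learner ignores this extra label, so its error is unchanged and the preceding argument still applies. After the reading steps, the expected total entropy of the test systems is $mE\ln2$. For this enlarged record we get $\Sigma\le4m+2mE\ln2$. The three estimates together prove the claim.

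(c) Refine the POVM into product effects. The conditional test state is then $\bigotimes_i\sigma_i$, and its mean is $\bar\rho^{\otimes m}$. It follows that $\mathbb E[(\sigma_i-\bar\rho)\otimes(\sigma_j-\bar\rho)]=0$ for $i\ne j$. For $\Lambda$ and $\gamma$ as in Definition 3.1,
$$\mathbb E\Big\|\sum_i\Lambda(\sigma_i-\bar\rho)\Big\|_2^2=\sum_i\mathbb E\|\Lambda(\sigma_i-\bar\rho)\|_2^2\le\sum_i\mathbb E\|\Lambda\sigma_i\|_2^2\le m\gamma^2.$$
Now apply (4.1). ∎

### 4.3 A matching lower bound

**Proposition 4.4.** *For all integers $K,M\ge1$ there are a loss class $\mathcal L_{K,M}$ on $\mathbb C^M\otimes\mathbb C^d$ and a source such that:*

1. *$E=\log_2d\le K+3\log_2(KM)+C$, and every hypothesis has true risk zero;*
2. *for every $m$, some $\mathsf{LOCC}_K$ learner has $\mathrm{gen}\ge c\sqrt{M/(M+m)}$;*
3. *$\sqrt{V_{\rm seq}}\le4\big(1+\sqrt{M/K}\big)$;*
4. *$V_{\rm iid}\le C$.*

*Proof.* **Construction.** Put $R=KM$. Hypotheses are strings $w\in\{\pm1\}^R$, viewed as paths in a binary tree. A node on level $\ell$ is a prefix $u=w_{<\ell}$ of length $\ell-1$. Write
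$$\ell(k,j)=(k-1)M+j\qquad(k\in[K],\ j\in[M]).$$
This level belongs to pass $k$ and label $j$. Let $d=2^Kd_0$, where $d_0$ is the least power of two exceeding $CR^3$ and $C$ is sufficiently large.

Level by level, we attach to each node $u$ an orthogonal decomposition $\mathcal P_u$ of $\mathbb C^d$ and an observable $G_u$ that is block diagonal with respect to it.

In pass 1, $\mathcal P_u$ has a single block. In later passes, let $u'$ be the ancestor $M$ levels above $u$. Obtain $\mathcal P_u$ by splitting each block of $\mathcal P_{u'}$ in two, according to the upper and lower halves of the eigenvalues of $G_{u'}$ on that block. The blocks in pass $k$ thus have dimension $d'=d/2^{k-1}\ge2d_0$.

On each level, choose the observables by Lemma A.2, with $r=R$ and $N\le2^{R-1}$. Our choice of $d_0$ satisfies its hypothesis. We obtain
$$\Big\|\sum_ua_uG_u\Big\|\le\|a\|_2\quad\text{for real $a$ supported on at most $R$ nodes of one level.}\tag{4.3}$$
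In addition, each block $G$ of each $G_u$ is traceless and satisfies $\operatorname{Tr}G^2\ge c_0d'$.

The two halves of such a block have mean eigenvalues $\pm g$ with $g\ge c_0/2$. To see this, let $\Pi$ project onto the positive spectrum of $G$, and set $Q=\frac12\Pi+\frac12(1-\operatorname{Tr}\Pi/d')\mathbb 1$. Then $0\le Q\le\mathbb 1$ and $\operatorname{Tr}Q=d'/2$. So the upper half of the eigenvalues sums to at least $\operatorname{Tr}GQ=\frac14\|G\|_1\ge c_0d'/4$, where we used $\|G\|\le1$.

Define
$$L_w=-\sum_{j=1}^M|j\rangle\langle j|\otimes\frac1K\sum_{k=1}^Kw_{\ell(k,j)}\,G_{w_{<\ell(k,j)}}.$$
Let $Z$ be uniform on $[M]$, and let $\rho(j)=|j\rangle\langle j|\otimes\Phi_d$, where the learner holds the second half of $\Phi_d$. Then $\|L_w\|\le1$, and item 1 holds.

**The learner.** It chooses $w_1,w_2,\dots$ in order. When it reaches a node $u$ on level $\ell=\ell(k,j)$, the following invariant holds: each of the $n_j$ examples with label $j$ has its test state maximally mixed on a known block of $\mathcal P_u$.

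On each of these examples, the learner measures the transposed projectors onto the two halves of that block. This preserves the invariant. The outcomes are independent uniform signs $\xi_i$, and the new expectations of $G_u$ are $\xi_ig_i$, where the numbers $g_i\ge c_0/2$ are known beforehand. The learner sets $w_\ell=\operatorname{sign}\sum_i\xi_ig_i$. Each example is measured $K$ times in total.

Later measurements preserve the conditional means of these expectations. By Khintchine's inequality, level $\ell$ therefore contributes
$$\frac1{Km}\,\mathbb E\Big|\sum_i\xi_ig_i\Big|\ge\frac c{Km}\,\mathbb E\sqrt{n_j}$$
to the error. Summing over the $KM$ levels and applying (3.4) with $f(n)=n^{-1/2}$ proves item 2.

**A sparse representation.** For items 3 and 4 it suffices to consider $X=|j\rangle\langle j|\otimes Y$ with $\|Y\|_1\le1$. On each of the $K$ levels with label $j$, keep the $R$ values $\operatorname{Tr}YG_u$ of largest modulus, or all of them if there are fewer. Call the kept values $x(u)$, and put $x(u)=0$ at all other nodes.

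By (4.3), the kept values on a level have Euclidean norm at most one. Each discarded value consequently has modulus at most $R^{-1/2}$. Thus $\sum_ux(u)^2\le K$ and
$$\big|\operatorname{Tr}L_wX+f_X(w)\big|\le R^{-1/2},\qquad f_X(w):=\frac1K\sum_\ell w_\ell\,x(w_{<\ell}).\tag{4.4}$$

**Sequential complexity.** Call the prefix $w^k$ of length $kM$ the $k$th *checkpoint* of $w$. The term of $Kf_X(w)$ from pass $k$ depends only on this checkpoint. Denote it by $h(w^k)$.

Say that a node $u$ has *scale* $a\in\{0,1,\dots\}$ if $2^{-a-1}<|x(u)|\le2^{-a}$. Suppose $u$ has a proper ancestor of the same scale. Let $u^-$ be the deepest such ancestor, and let $k$ be its pass. Since $x$ is supported on one level per pass, $u$ lies in a later pass. We let $u$ *mark* its own prefix of length $kM$.

At this checkpoint, $|h|=|x(u^-)|\le2|x(u)|$. Each node marks at most one checkpoint, so
$$\sum_{v\text{ marked}}h(v)^2\le4\sum_ux(u)^2\le4K.$$

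Now fix a path $w$. If its term from pass $k$ is nonzero and is not the last of its scale along $w$, then the next node of that scale on $w$ marks $w^k$. The unmarked terms of $w$ therefore have total modulus at most $\sum_{a\ge0}2^{-a}=2$.

In the Euclidean space indexed by checkpoints, put
$$\phi_X=K^{-1/2}\,h\,\mathbf 1_{\rm marked},\qquad\psi_w=K^{-1/2}\sum_ke_{w^k}.$$
We have shown that
$$\|\phi_X\|_2\le2,\qquad\|\psi_w\|_2=1,\qquad\big|\operatorname{Tr}L_wX+\langle\phi_X,\psi_w\rangle\big|\le\frac2K+\frac1{\sqrt R}.$$
Apply the first bound in (3.3) to the inner products, and the second to the remainders with $N=2^R$. This gives
$$\sqrt t\,\mathfrak R_t^{\rm seq}\le2+\Big(\frac2K+\frac1{\sqrt R}\Big)\sqrt{2(R+1)\ln2}\le4\Big(1+\sqrt{M/K}\Big),$$
which is item 3.

**Non-sequential complexity.** Fix $X_1,\dots,X_t$ with sparse representations $x_1,\dots,x_t$. Give both edges leaving a node $u$ the length $\frac1K\sum_\tau x_\tau(u)^2$. The tree then has total length at most $2t$.

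For two leaves $w,w'$, the difference $K(f_{X_\tau}(w)-f_{X_\tau}(w'))$ is a sum of at most $2K$ nonzero terms, indexed by edges on the path joining them. By Cauchy–Schwarz,
$$\sum_\tau\big(f_{X_\tau}(w)-f_{X_\tau}(w')\big)^2\le2\operatorname{dist}(w,w').$$
A depth-first tour of the tree has length at most $4t$. Cutting it into pieces of length $\eta^2/2$ shows that the vectors $(f_{X_\tau}(w))_{\tau\le t}$ have Euclidean $\eta$-covering number at most $1+8t/\eta^2$. They lie in the ball of radius $\sqrt t$. Dudley's inequality [Ver18] yields
$$\mathbb E\max_w\Big|\sum_\tau\varepsilon_\tau f_{X_\tau}(w)\Big|\le\sqrt t+C\int_0^{2\sqrt t}\sqrt{\ln(1+8t/\eta^2)}\,d\eta=O(\sqrt t).$$
By (3.3), the remainders in (4.4) add at most $2\sqrt t$. This proves item 4. ∎

**Theorem 4.5.** *Let $V\ge1$, $E\ge0$ and $K\in\mathbb N$. There are a loss class with $V_{\rm seq}\le V$ and a source with entanglement at most $E$ such that, for every $m$, some $\mathsf{LOCC}_K$ learner has*
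$$\mathrm{gen}\ge c\min\Big\{1,\sqrt{V(1+\min\{K,E\})/m}\Big\}.$$

*Proof.* The class $\mathcal L_{k,k}$ has $V_{\rm seq}\le64$, and its source has at most $C_1k$ ebits for a constant $C_1\ge1$. Put $\kappa=\min\{K,E\}$.

If $\kappa\ge C_1$, take $\mathcal L_{k,k}$ with $k=\lfloor\kappa/C_1\rfloor$ as the base class. Otherwise put $k=1$, and take the losses $\pm\operatorname{diag}(1,-1)$ on a fair classical bit, with the empirical risk minimizer as learner. In both cases $k\ge c(1+\kappa)$ and $V_{\rm seq}\le64$. All true risks vanish, and the error on $n$ examples is at least $c\sqrt{k/(k+n)}$.

Form the direct sum of $v=\lfloor V\rfloor$ copies. Its losses are $\bigoplus_{b\le v}L_{w_b}$, and each example belongs to a uniformly random block, which its label records.

The diagonal blocks $X^{(b)}$ of any $X$ satisfy $\sum_b\|X^{(b)}\|_1^2\le\|X\|_1^2$. Apply Lemma A.1 to each block and then use Cauchy–Schwarz. This bounds the sequential constant of the direct sum by $256v$. Dividing the losses by $16$ brings it to at most $V$.

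Run the base learner separately on each block. With $n\sim\mathrm{Bin}(m,1/v)$, inequality (3.4) gives
$$\mathrm{gen}\ge\frac{cv}m\,\mathbb E\Big[n\sqrt{\tfrac k{k+n}}\Big]\ge c\sqrt{\frac k{k+1+m/v}}\ge\frac c{\sqrt3}\min\Big\{1,\sqrt{\frac{kv}m}\Big\}.\qquad∎$$

### 4.4 Beyond LOCC

The next construction uses quantum fingerprints [BCWW01]. The additional property we need is that their tensor products resolve the identity exactly.

**Proposition 4.6.** *For every $M\ge2$ there is a loss class on $O(\log M)$ qubits, with $V_{\rm seq}\le9$, such that:*

1. *on some source and for every $m\le M$, a learner whose effects are tensor products has $\mathrm{gen}\ge1/2$;*
2. *on every source and for every $m$, all $\mathsf{LOCC}$ learners have $|\mathrm{gen}|\le13/\sqrt m$.*

*Proof.* **Construction.** Let $d$ be the least power of two exceeding $CM^4$. Put $n=2M\log_2d+2$ and $\delta=1/(n\ln(Md))$. Choose independent uniform vectors $h_j(x)\in\mathbb F_2^n$ for $j\in[M]$ and $x\in[d]$. For $w\in\mathbb F_2^n$, define
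$$|\psi_{w,j}\rangle=d^{-1/2}\sum_x(-1)^{w\cdot h_j(x)}|x\rangle,$$
and write $\psi_{w,j}$ for the corresponding projector. We require two properties:

- The map $(x_1,\dots,x_M)\mapsto\sum_jh_j(x_j)$ is injective. This fails with probability at most $d^{2M}2^{-n}=1/4$.
- We have $|\langle\psi_{w,j}|\psi_{w',j}\rangle|\le\delta$ for all $j$ and all $w\ne w'$. The overlap depends only on $w+w'$. By Hoeffding's inequality, this fails with probability at most $2M2^ne^{-d\delta^2/2}$, which is at most $1/2$ for large $C$.

Fix a choice with both properties. Injectivity and orthogonality of characters give
$$2^{-n}\sum_w\bigotimes_{j=1}^M\psi_{w,j}=(\mathbb 1/d)^{\otimes M}.\tag{4.5}$$

Let $P_w=\sum_j|j\rangle\langle j|\otimes\psi_{w,j}$ and $L_w=\mathbb 1-P_w$. Bounding the Gram matrix in each block shows that a sum of $k$ distinct $P_w$ has norm at most $1+k\delta$. For a state $\sigma$, write $y_w=\operatorname{Tr}P_w\sigma$ and split
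$$y=p+q,\qquad p_w=(y_w-\delta)_+,\qquad q_w=\min\{y_w,\delta\}.$$
The norm bound, applied to the set $\{w:y_w>\delta\}$, gives $\|p\|_2\le\sum_wp_w\le1$. Applying (3.3) to the identity term, to $p$ and to $q$ yields $\sqrt{V_{\rm seq}}\le2+\delta\sqrt{2n}\le3$.

**A factorizing learner.** Let $Z$ be uniform on $[M]$ and $\rho(j)=|j\rangle\langle j|\otimes\Phi_d$. Let $J$ be the set of observed labels, and select one example for each. On the selected examples, measure
$$F(w)=d^{|J|}2^{-n}\bigotimes_{j\in J}\psi_{w,j}.$$
A partial trace of (4.5) shows that this is a POVM. The fingerprints are real, so outcome $w$ leaves each selected example with loss zero. The other examples have loss $1-1/d$, which is also the true risk. For $m\le M$,
$$\mathrm{gen}=(1-1/d)\,\mathbb E|J|/m\ge(1-1/d)(1-1/e)\ge1/2.$$

**LOCC learners.** Start from (4.2) and split both candidate states as above. Consider one step, condition on the past, and let a superscript $\circ$ denote the value before the step.

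By convexity, $\mathbb Ep\ge p^\circ\ge0$ entrywise. Hence
$$\mathbb E\|p-p'\|_2^2=2\big(\mathbb E\|p\|_2^2-\|\mathbb Ep\|_2^2\big)\le2\big(\mathbb E\|p\|_2^2-\|p^\circ\|_2^2\big).$$
These terms telescope to at most $2$ per example. By (3.3), the $p$-parts contribute at most $\sqrt{2m}$ to (4.2).

For the $q$-parts, we have $|q_w-q_w^\circ|\le2\sqrt\delta\,|\sqrt{y_w}-\sqrt{y^\circ_w}|$. So (3.1) gives
$$\mathbb E\|q-q'\|_\infty^2\le16\,\delta\,\mathbb E\,D(\sigma\|\sigma^\circ).$$
By (3.2), these terms sum to at most $16\delta m\ln(Md)=16m/n$. By (3.3), Lemma A.1 applies to $\ell_\infty^{2^n}$ with $V=2n$. The $q$-parts therefore contribute at most $2\sqrt{32m}$. The total is less than $13\sqrt m$. ∎

The last separation uses observables that behave like the anticommuting ones of [MRY+15].

**Proposition 4.7.** *For every $M\ge2$ there are a loss class on $O(\log M)$ qubits with $V_{\rm Hil}\le1$ and a source on which, for every $m\le M$, some learner has $\mathrm{gen}\ge c_0/2$.*

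*Proof.* Let $N=\lceil8M^2/c_0^2\rceil$. Apply Lemma A.2 with one block, $r=N$ and $d=O(N\log N)$. For $w\in\{\pm N^{-1/2}\}^N$, put
$$L_w=-\sum_uw_uG_u,\qquad\sigma_w=(\mathbb 1-L_w)/d.$$
The map $\Lambda X=(\operatorname{Tr}XG_u)_u$ shows that $V_{\rm Hil}\le1$. Take the source $\Phi_d$, for which all true risks vanish.

The matrix $\Gamma_{uv}=\operatorname{Tr}(G_uG_v)/d$ satisfies $0\le\Gamma\le\mathbb 1$. For uniform $w$, we have $\mathbb E\operatorname{Tr}L_w\sigma_w=-\operatorname{Tr}\Gamma/N\le-c_0$. The state $\Omega=\mathbb E\,\sigma_w^{\otimes m}$ obeys
$$d^m\operatorname{Tr}\Omega^2=\mathbb E_{w,w'}(1+w^{\mathsf T}\Gamma w')^m\le\mathbb E\,e^{m\,w^{\mathsf T}\Gamma w'}\le e^{m^2/2N}.$$
By monotonicity of Rényi entropies, its squared fidelity with $\mathbb 1/d^m$ is at least $e^{-m^2/2N}$.

Apply Uhlmann's theorem and then dephase the hypothesis register. We obtain positive operators $\Omega_w$ summing to $\mathbb 1/d^m$ such that
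$$\sum_w\big\|\Omega_w-2^{-N}\sigma_w^{\otimes m}\big\|_1\le2\sqrt{1-e^{-m^2/2N}}\le m\sqrt{2/N}\le c_0/2.$$
The POVM $\{d^m\Omega_w^{\mathsf T}\}_w$ steers the test systems into this ensemble, so $\mathrm{gen}\ge c_0/2$. ∎

**Theorem 4.8.** *Let $M\ge2$, and let $(\mathsf X,\mathsf Y)$ be one of the pairs*
$$(\mathsf{NA},\mathsf{LOCC}_1),\quad(\mathsf{LOCC}_1,\mathsf{LOCC}),\quad(\mathsf{LOCC},\mathsf{SEP}),\quad(\mathsf{SEP},\mathsf{ALL}).$$
*There is a loss class with both of the following properties.*

1. *Every $\mathsf X$ learner has $|\mathrm{gen}|\le C/\sqrt m$ on every source and for every $m$.*
2. *On some source, for every $m\le M$, some $\mathsf Y$ learner has $\mathrm{gen}\ge c$.*

*The test system has $O(M)$ qubits for the second pair and $O(\log M)$ qubits for the others.*

*Proof.* For the first pair, use $\mathcal L_{1,M}$ and Theorem 4.3(a). For the second, use $\mathcal L_{M,M}$ and Theorem 4.3(b) with $K=1$. The third is Proposition 4.6. For the fourth, use Proposition 4.7 and Theorem 4.3(c). ∎

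## 5 Applications

### 5.1 Quantum state classification

Let the test system hold a classical bit and a $d$-dimensional state. A classifier is an effect $Q_w$, and its loss is
$$L_w=|0\rangle\langle0|\otimes(\mathbb 1-Q_w)+|1\rangle\langle1|\otimes Q_w.$$
Suppose $\operatorname{Tr}Q_w^2\le k$ for all $w$.

The term $|0\rangle\langle0|\otimes\mathbb 1$ does not depend on $w$, so it does not contribute to the generalization error. After removing it, the map $\Lambda X=\sqrt k\,(X_{11}-X_{00})$ shows that $V_{\rm Hil}\le k$. Every separable learner therefore satisfies
$$|\mathrm{gen}|\le\sqrt{k/m},$$
however entangled the data are. For unrestricted classifiers one may take $k=d$.

### 5.2 Learning state-preparation channels

Consider the loss of [CGR+24, Section 5.6] for channels $x\mapsto\psi_{h(x)}$. Here $\psi_0,\psi_1$ are arbitrary pure states, and $h$ belongs to a Boolean class of Littlestone dimension $\lambda\ge1$ on a finite domain. Thus
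$$L_w=\sum_x|x\rangle\langle x|\otimes(\mathbb 1-\psi_{h(x)}),\qquad w=(h,\psi_0,\psi_1).$$

**Corollary 5.1.** *On every source, every $\mathsf{LOCC}_K$ learner satisfies $|\mathrm{gen}|\le C\sqrt{K\lambda\ln(2Km)/m}$.*

*Proof.* For predictable $X_\tau=|x_\tau\rangle\langle x_\tau|\otimes Y_\tau$,
$$\Big\|\sum_\tau\varepsilon_\tau X_\tau\Big\|_{\mathcal L}\le\Big|\sum_\tau\varepsilon_\tau\operatorname{Tr}Y_\tau\Big|+2\max_{h,b}\Big\|\sum_\tau\varepsilon_\tau\mathbf 1[h(x_\tau)=b]\,Y_\tau\Big\|_2.$$
The sequential Sauer lemma [RST15] provides at most $(t+1)^\lambda$ predictable binary sequences such that, for each $h$ and each choice of signs, one of them equals $(h(x_\tau))_{\tau\le t}$.

A Hilbert-space martingale with $t$ increments of norm at most one exceeds $a$ in norm with probability at most $2e^{-a^2/2t}$ [Pin94]. A union bound gives $\mathfrak R_t^{\rm seq}\le C\sqrt{\lambda\ln(t+1)/t}$. Now apply the first bound in Theorem 4.3(b). ∎

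### 5.3 PAC learning quantum states

Our separations require incompatible losses. Suppose instead that $L_w=\sum_yl(w,y)Q_y$ for a POVM $\{Q_y\}$ that does not depend on $w$. We may then measure each test system before training without changing either risk. This makes the source separable.

By Theorem 4.3(a), every learner has error at most twice the worst-case Rademacher complexity of the classical losses $l(w,\cdot)$. The loss used for PAC learning states in [CGR+24, Section 5.1] has this form. So that task admits a bound with no Holevo term, even for entangled copies.

## A Auxiliary Results and Proofs

The first lemma passes from bounded increments to increments of varying size. Statements of this kind belong to the theory of martingale type [Pis75, PW98]. We include a proof by Skorokhod embedding.

**Lemma A.1.** *Let $\|\cdot\|$ be a seminorm and $|\cdot|$ a norm on a finite-dimensional real vector space. Suppose that $\mathbb E\|\sum_{\tau\le t}\varepsilon_\tau x_\tau\|\le\sqrt{Vt}$ for all $t$ and all predictable sequences with $|x_\tau|\le1$. Then every bounded predictable sequence satisfies*
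$$\mathbb E\Big\|\sum_{\tau\le t}\varepsilon_\tau x_\tau\Big\|\le2\Big(V\sum_{\tau\le t}\mathbb E|x_\tau|^2\Big)^{1/2}.$$

*Proof.* Fix $\eta>0$, put $n_\tau=\lceil|x_\tau|/\eta\rceil$, and skip the steps with $x_\tau=0$. Replace step $\tau$ by a simple random walk with increments $\pm x_\tau/n_\tau$, stopped when it reaches $\pm x_\tau$. Its endpoint has a uniform sign, and its expected duration is $n_\tau^2$.

Concatenate these walks and append zero increments. The result is a predictable sum with the same final law and with increments of size at most $\eta$. Its duration $T$ satisfies $\mathbb ET=\sum_\tau\mathbb En_\tau^2$.

Cut time into blocks of length $b=\lfloor\mathbb ET\rfloor+1$. Block $j\ge0$ vanishes unless $T>jb$, and this event is known when the block begins. Applying the hypothesis conditionally to each block bounds the expected seminorm of the sum by
$$\eta\sqrt{Vb}\,\sum_{j\ge0}\Pr[T>jb]\le\eta\sqrt{Vb}\,(1+\mathbb ET/b)\le2\sqrt{V\eta^2b}.$$
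As $\eta\to0$, we have $\eta^2b\to\sum_\tau\mathbb E|x_\tau|^2$. ∎

The second lemma uses the following result of [BBvH23]. Let $X$ be a centered Hermitian $d\times d$ matrix with jointly Gaussian entries. Put $s^2=\|\mathbb EX^2\|$ and $v^2=\sup_{\|Y\|_2\le1}\mathbb E|\operatorname{Tr}XY|^2$. Then
$$\mathbb E\|X\|\le2s+C\sqrt{sv}\,(\ln d)^{3/4}.\tag{A.1}$$

**Lemma A.2.** *There are constants $c_0,C_0>0$ with the following property. Let $\mathcal P_1,\dots,\mathcal P_N$ be orthogonal decompositions of $\mathbb C^d$ into blocks of dimension $d'$. Let $r\ge1$ be an integer with*
$$d'\ge C_0\big(r\ln(2N)+\ln^3d\big).$$
*Then there are Hermitian operators $G_1,\dots,G_N$ such that:*

1. *$G_u$ is block diagonal with respect to $\mathcal P_u$, and each block $G$ satisfies $\operatorname{Tr}G=0$ and $\operatorname{Tr}G^2\ge c_0d'$;*
2. *$\|\sum_ua_uG_u\|\le\|a\|_2$ for every $a\in\mathbb R^N$ with at most $r$ nonzero entries.*

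*Proof.* Choose all blocks of all $\tilde G_u$ independently, each of the form $d'^{-1/2}\sum_\alpha g_\alpha T_\alpha$. Here the $g_\alpha$ are standard Gaussians, and the $T_\alpha$ form a Hilbert–Schmidt orthonormal basis of the traceless Hermitian operators on that block.

Fix a unit vector $a$ and let $X=\sum_ua_u\tilde G_u$. Since $\mathbb E\tilde G_u^2\le\mathbb 1$, we have $s\le1$. Bessel's inequality gives $v^2\le1/d'$. Hence (A.1) yields $\mathbb E\|X\|\le C_2$. The norm $\|X\|$ is a $v$-Lipschitz function of the Gaussians, so
$$\Pr\big[\|X\|>C_2+1\big]\le e^{-d'/2}.$$

For each support of size $\min\{r,N\}$, choose a $1/2$-net of its unit sphere with at most $5^r$ points. There are at most $(5N)^r$ points in total. For large $C_0$, a union bound and the usual net argument show that, with probability at least $3/4$,
$$\Big\|\sum_ua_u\tilde G_u\Big\|\le2(C_2+1)\|a\|_2$$
holds for all $r$-sparse $a$.

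For each block $\tilde G$, the variable $d'\operatorname{Tr}\tilde G^2$ is chi-squared with $d'^2-1$ degrees of freedom. Thus $\operatorname{Tr}\tilde G^2\ge d'/2$ holds for all of the at most $Nd$ blocks, except with probability at most $Nd\,e^{-cd'^2}\le1/4$.

Fix a realization in which both events occur, and set $G_u=\tilde G_u/(2C_2+2)$. ∎
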